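# The Exact Rate of the Compressed Primal-Dual Algorithm for Nonconvex Nonsmooth Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2021) gave a primal-dual algorithm with compressed messages for nonconvex problems in which one node holds a convex regularizer. Their iteration bound scales as $\gamma/(\delta^2\epsilon^2)$, where $\gamma$ is the grounded condition number of the graph and $\delta$ is the accuracy of the compressor. We determine how far this bound can be improved. On every connected graph and for every $\delta\in(0,1]$, the best constant parameters replace $\gamma/\delta^2$ by
$$\Theta\Big(\sqrt\gamma+\gamma\,\frac{1-\delta}{\delta}\Big),$$
in the worst case over objectives and compressors. An explicit tuning of the unchanged algorithm attains this factor. Every tuning either is at least this slow on a one-dimensional problem or diverges on a two-dimensional one. So the algorithm is accelerated when messages are exact, and worst-case compression at any fixed $\delta<1$ removes the acceleration. For smooth problems with exact messages, the same analysis gives the optimal square-root dependence on the spectral gap without an inner loop.

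## 1 Introduction

We study the problem
$$\min_{w\in\mathbb R^n}\ \frac1N\Big(\sum_{i=1}^Nf_i(w)+h(w)\Big)\tag{1}$$
on a connected graph with $N\ge2$ nodes. Node $i$ knows the $L$-smooth, possibly nonconvex function $f_i$. Only node 1 knows the closed proper convex function $h$. Let $A$ be the edge-node incidence matrix tensored with $I_n$, and put $F(x)=\sum_if_i(x_i)$ and $H(x)=h(x_1)$. Then (1) becomes
$$\min_x\ F(x)+H(x)\quad\text{s.t. }Ax=0.\tag{2}$$

Let $\lambda_1$ and $\lambda_2$ be the largest and the smallest nonzero eigenvalues of the Laplacian. Deleting the first row and column of the Laplacian gives the *grounded Laplacian*, whose smallest eigenvalue we call $\tilde\lambda$. Messages are compressed with relative error at most $1-\delta$. We write
$$\gamma=\frac{\lambda_1}{\tilde\lambda},\qquad\chi=\frac{\lambda_1}{\lambda_2},\qquad\eta=\frac{1-\delta}{\delta},\qquad\Gamma=\sqrt\gamma+\gamma\eta .$$

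Chen et al. (2021) showed that a single-loop primal-dual method reaches an $\epsilon$-stationary point in $\mathcal O(\gamma\delta^{-2}\epsilon^{-2})$ iterations. The exponent of $\epsilon$ is optimal, but the other factor is large, since $\gamma\ge N$ on every graph. This raises two questions. Does that factor come from the method or from its analysis? And what does compression cost once the method is tuned as well as possible?

We answer both by showing that the right factor is $\Gamma$.

- **Upper bound (Theorem 1).** With a much shorter primal step than the original one, the algorithm attains the factor $\mathcal O(\Gamma)$ for every convex $h$ and every admissible compressor.
- **Lower bound (Theorem 2).** On each graph and for each $\delta$, no constant parameters give a worst-case factor below $\Gamma/12$.

The lower bound concerns this algorithm, with parameters shared by all nodes. The upper bound holds for more general matrices $A$. It also improves bounds known for other methods, in smooth decentralized optimization and in linearly composite optimization (Corollaries 2 and 3).

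## 2 Related Work

The algorithm combines the averaged proximal center of Zhang & Luo (2020) with compression of differences, as in Koloskova et al. (2019). The closest result to ours is Corollary 1 of Chen et al. (2021). It gives the factor $\gamma/\delta^2$, or $\chi/\delta^2$ when $h=0$, and comes with no lower bound in these parameters.

For smooth problems with exact messages, Sun & Hong (2019) proved that first-order methods need a factor $\Omega(\sqrt\chi)$ in rounds on worst-case graphs. They matched it up to logarithms with Chebyshev inner loops, on which the optimal method of Ou & Lu (2026) also relies. Those methods evaluate fewer gradients than a single-loop method does. For $\min f(w)+h(Uw)$, Zhu et al. (2023) and Liu, Lin & Xu (2025a,b) proved lower bounds linear in the condition number of $U$. Their nested methods match these up to logarithms.

With compression, BEER (Zhao et al., 2022) has the factor $\chi^3/\delta$ for Laplacian mixing, and the analysis of Liu, Yau & Wai (2025) loses $\delta^{-3}$. Yan et al. (2023) and Islamov et al. (2024) treat stochastic gradients. These works allow random compressors, which we do not consider.

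| Result | Smooth, exact | Smooth, compressed | Problem (1), exact | Problem (1), compressed |
|---|---|---|---|---|
| Ou & Lu (2026), inner loop | $\mathcal O(\sqrt\chi)$ | – | – | – |
| Zhao et al. (2022) | $\mathcal O(\chi^3)$ | $\mathcal O(\chi^3/\delta)$ | – | – |
| Chen et al. (2021) | $\mathcal O(\chi)$ | $\mathcal O(\chi/\delta^2)$ | $\mathcal O(\gamma)$ | $\mathcal O(\gamma/\delta^2)$ |
| Their algorithm, this paper | $\mathcal O(\sqrt\chi)$ | $\mathcal O(\sqrt\chi+\chi\eta)$ | $\Theta(\sqrt\gamma)$ | $\Theta(\sqrt\gamma+\gamma\eta)$ |

Table 1: The factor multiplying $\epsilon^{-2}$ in the number of rounds. We omit $L$ and the initial error, which each work measures in its own way.

Several of our tools are classical. The primal and dual steps form an Arrow–Hurwicz iteration, without the extrapolation of Chambolle & Pock (2011). To handle it we use convexity inequalities between iterates at all time lags. This idea underlies the multipliers of Zames & Falb (1968) and Willems & Brockett (1968), which Lessard et al. (2016) brought to optimization. We combine it with the frequency cutoff used to prove Bernstein's inequality. Our lower bound uses the Routh–Hurwitz criterion and is in the spirit of the characteristic-polynomial bounds of Arjevani et al. (2016).

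## 3 Algorithm

Fix a *tuning*, that is, constants $c,\alpha>0$, $\beta\in(0,1]$ and $p\ge0$. In stacked form, Algorithm 2 of Chen et al. (2021) is
$$\begin{aligned}
x^{t+1}&=\operatorname{prox}_{cH}\big(x^t-c[\nabla F(x^t)+\mu^t+p(x^t-z^t)]\big),\\
\hat x^{t+1}&=\hat x^t+C(x^{t+1}-\hat x^t),\\
\mu^{t+1}&=\mu^t+\alpha A^TA\hat x^{t+1},\\
z^{t+1}&=z^t+\beta(x^{t+1}-z^t).
\end{aligned}\tag{3}$$
The compressor $C$ acts node by node, so an iteration costs each node one compressed broadcast. Dividing $F$ and $H$ by $N$ would only rescale the tuning.

We start from $x^0=\hat x^0=z^0$ with $Ax^0=0$, and from $\mu^0\in\operatorname{range}(A^T)$. For problem (1) we take $x_i^0=w^0$ and $\mu^0=0$.

### 3.1 The intuition and the energy-based framework

For a small absolute constant $\theta$, our tuning is
$$\tau=\frac\theta\Gamma,\qquad c=\frac\tau L,\qquad\alpha=\frac{\tau L}{\tilde\lambda},\qquad\beta=\theta\tau,\qquad p=2L.\tag{4}$$
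In this subsection and in Appendix A we divide $F$, $H$ and $\mu$ by $L$, so that $L=1$.

Let $g^t\in\partial H(x^t)$ be the subgradient produced by the proximal step, and choose $g^0\in\partial H(x^0)$ so that $\nu^0=\nabla F(x^0)+g^0+\mu^0$ has least norm. Extend all iterates to $t<0$ by their initial values. Put
$$v^t=x^t-x^{t-1},\quad s^t=z^t-z^{t-1},\quad e^t=\hat x^t-x^t,\quad q^t=\tau(g^t-g^{t-1}).$$
Let $\Lambda=\tau^2A^TA/\tilde\lambda$ and $|x|_\Lambda^2=\langle\Lambda x,x\rangle$. Subtracting consecutive primal steps gives, for all $t\in\mathbb Z$,
$$v^t-v^{t-1}+\Lambda x^{t-1}+q^t=r^t-\tau\nu^0\mathbf 1_{t=1},\tag{5}$$
where
$$r^t=-\tau[\nabla F(x^{t-1})-\nabla F(x^{t-2})]-2\tau(v^{t-1}-s^{t-1})-\Lambda e^{t-1}.$$

This is a discrete wave equation with damping of order $\tau$. Its stability requires $\|\Lambda\|=\tau^2\gamma$ to be bounded, which explains the term $\sqrt\gamma$. The compression error can act as negative damping of size $\eta\|\Lambda\|$. Keeping this below $\tau$ explains the term $\gamma\eta$.

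The difficulty is the nonsmooth force $q^t$. It has no Lipschitz bound and can add energy in a single step, so we bound its effect over a whole horizon $T\ge1$. Define
$$V^2=\sum_{t\le T}\|v^t\|^2,\qquad S^2=\sum_{t\le T}\|s^t\|^2,\qquad\Pi=\sum_{t\le T}|x^t|_\Lambda^2,$$
$$E=\max_{t\le T}\big(\|v^t\|^2+|x^t|_\Lambda^2\big),\qquad B=E+\tau V^2+\tau^2\|\nu^0\|^2,$$
$$D_1=\tau\sum_{t\le T}\big[H(x^{t-1})-H(x^t)+\langle g^t,v^t\rangle\big]\ge0 .$$
Let $\Delta_F=(F+H)(x^0)-\inf_{Ax=0}(F+H)(x)$. The next three lemmas hold under the assumptions of Section 4.2 whenever $\theta$ is below an absolute constant. The symbol $\lesssim$ hides absolute constants that do not depend on $\theta$.

**Lemma 1** (The energy bound). $B+D_1\lesssim\tau S^2+\tau^2\|\nu^0\|^2$.

**Lemma 2** (The consensus bound). $\tau\Pi\lesssim B+D_1$.

**Lemma 3** (The descent bound). $\tau S^2\lesssim\theta\,(\tau^2\Delta_F+B+\tau\Pi)$.

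The factor $\theta$ in Lemma 3 lets us combine the three estimates into a bound independent of $T$. The proofs are in Appendix A.

## 4 Theoretical Analysis

### 4.1 The stationary solution of problem (2)

On a network we measure progress by
$$R(x,\mu)=\frac1{\sqrt N}\max\Big\{\operatorname{dist}\big(0,\nabla F(x)+\partial H(x)+\mu\big),\ \frac{L\|Ax\|}{\sqrt{\lambda_2}}\Big\}.$$
The condition $R\le\epsilon$ is the $\epsilon$-stationarity of Chen et al. (2021). Following their pairing of iterates, we put $R_t=R(x^t,\mu^{t-1})$ for $t\ge1$. We also put $R_0=R(x^0,\mu^0)$ and $\Delta=\Delta_F/N$, which is the initial gap in (1).

**Definition 1.** Fix the graph, $L$ and $\delta$. The *rate constant* of a tuning is the least $\mathsf K\in[0,\infty]$ such that
$$\min_{1\le t\le T}R_t^2\le\frac{\mathsf K\,(L\Delta+R_0^2)}T$$
for all $T$, all dimensions, and all instances of (1) and compressors satisfying the assumptions below.

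### 4.2 Assumptions

**Assumption 1.** $\nabla F$ is $L$-Lipschitz, $H$ is closed, proper and convex, $\partial H(x^0)\neq\emptyset$, and $\Delta_F<\infty$.

**Assumption 2.** $C$ is a deterministic map with $\|C(w)-w\|\le(1-\delta)\|w\|$ for all $w$.

**Assumption 3.** $A\ne0$, and $x=(x_{\rm o},x_{\rm f})$ splits into an owned block and a free block, with $H$ depending only on $x_{\rm o}$. There is $\tilde\lambda>0$ such that every $x$ admits $\tilde x$ with
$$\tilde x_{\rm o}=0,\qquad A\tilde x=Ax,\qquad\tilde\lambda\|\tilde x\|^2\le\|Ax\|^2 .$$

For general $A$ we put $\gamma=\|A\|^2/\tilde\lambda\ge1$. Every connected graph satisfies Assumption 3 with $\tilde x_i=x_i-x_1$ and the $\tilde\lambda$ of Section 1. Eigenvalue interlacing gives $\tilde\lambda\le\lambda_2$.

### 4.3 The main theoretical results

**Theorem 1.** *There are absolute constants $\theta,C_0>0$ such that, under Assumptions 1–3, iteration (3) with tuning (4) satisfies*
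$$\sum_{t\ge1}\Big[\operatorname{dist}^2\big(0,\nabla F(x^t)+\partial H(x^t)+\mu^{t-1}\big)+\frac{L^2\|Ax^t\|^2}{\tilde\lambda}\Big]\le C_0\Gamma\big(L\Delta_F+\|\nu^0\|^2\big).$$
*In particular, for problem (1), $\sum_{t\ge1}R_t^2\le C_0\Gamma(L\Delta+R_0^2)$.*

**Theorem 2.** *Fix a connected graph with $N\ge2$, constants $L>0$ and $\delta\in(0,1]$, and any tuning. At least one of the following holds.*

*(a) There are an instance of (1) with $n=2$ and a compressor, satisfying Assumptions 1 and 2, for which $\inf_{t\ge1}R_t>0$ and $R_t\to\infty$ exponentially.*

*(b) For all $\Delta,\epsilon>0$ with $L\Delta\ge68\epsilon^2$, there is an instance of (1) with $n=1$ and gap $\Delta$ for which, with every compressor,*
$$R_t=2\epsilon\quad\text{for all }\ 0\le t\le\frac{\Gamma L\Delta}{48\epsilon^2}.$$

**Corollary 1.** *On every connected graph with $N\ge 2$ and for every $\delta\in(0,1]$, the infimum of the rate constant over all tunings lies between $\Gamma/12$ and $C_0\Gamma$.*

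*Proof.* Theorem 1 gives the upper bound. In case (a), $\mathsf K=\infty$. In case (b), take $T=\lfloor\Gamma L\Delta/(48\epsilon^2)\rfloor$ and let $\epsilon\to0$. ∎

**Remark 1.** Compression costs only a constant factor exactly when $\eta=\mathcal O(\gamma^{-1/2})$. At $\delta=1/2$ it already squares the dependence on the network.

**Remark 2.** Let $d_1$ be the degree of node 1. The all-ones test vector gives $\tilde\lambda\le d_1/(N-1)$. The centered indicator of node 1 gives $\lambda_1\ge d_1N/(N-1)$. Hence $\gamma\ge N$.

| Graph | Chen et al. (2021) | Exact order, $\delta=1$ | Exact order, $\delta\le1/2$ |
|---|---|---|---|
| Ring | $N^2/\delta^2$ | $N$ | $N^2/\delta$ |
| Complete | $N/\delta^2$ | $\sqrt N$ | $N/\delta$ |
| Star, $h$ at the hub | $N/\delta^2$ | $\sqrt N$ | $N/\delta$ |

Table 2: The network and compression factor on three graphs.

Theorem 1 has three further consequences, proved in Appendix C.

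**Corollary 2.** *If $h=0$ in (1), Theorem 1 holds with $\tilde\lambda=\lambda_2$. Thus $R_t\le\epsilon$ within $\mathcal O\big(1+(\sqrt\chi+\chi\eta)(L\Delta+R_0^2)/\epsilon^2\big)$ rounds.*

For $\delta=1$, the dependence on $\chi$ and $\epsilon$ matches the lower bound of Sun & Hong (2019).

**Corollary 3.** *Consider $\min_w f(w)+h(Uw)$, where $f$ is $L$-smooth and $h$ is closed, proper and convex. Let $U$ have full row rank, norm 1 and condition number $\kappa$. Suppose we are given $w^0$ with gap $\Delta$ and $y^0\in\partial h(Uw^0)$. Within*
$$\mathcal O\Big(1+\kappa\,\frac{L\Delta+\|\nabla f(w^0)+U^Ty^0\|^2}{\epsilon^2}\Big)$$
*uncompressed iterations of (3), we obtain $(u,w,y)$ for which $\operatorname{dist}(y,\partial h(u))$, $\|\nabla f(w)+U^Ty\|$ and $\kappa L\|Uw-u\|$ are all at most $\epsilon$.*

Compared with the full-rank results of Zhu et al. (2023) and Liu, Lin & Xu (2025b), this removes the inner loops and the logarithms. It adds the initial subgradient term.

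**Corollary 4.** *In (1), under Assumptions 1 and 2, let $d$ be the largest distance from node 1. After reweighting nodes and edges, iteration (3) gives node 1 a point where the objective has a subgradient of norm at most $\epsilon$, within $\mathcal O\big(1+(d+d^2\eta)(L\Delta+R_0^2)/\epsilon^2\big)$ rounds.*

So the lower bound is a price of using the same parameters at all nodes and edges.

## 5 Hard Instances

We use two quadratic problems to restrict the tuning and one slope to slow it down. Put
$$m=\frac1c,\qquad b=1-\beta,\qquad P=pb,\qquad Q=\frac P\beta,\qquad M=m+Q.$$
The number $1/M$ is the effective step size of the network as a whole.

### 5.1 Two quadratic problems

Identify $\mathbb R^2$ with $\mathbb C$ and start at $w^0=0$. Take
$$f_i(w)=\tfrac\ell2|w|^2+u_i\operatorname{Re}w,\qquad C(w)=(1-\xi)w,\quad\xi\in\mathbb C,\ |\xi|\le1-\delta,$$
in one of two configurations.

- **Pinned.** Here $h$ is the indicator of $\{0\}$ and $\ell\in[-L,L]$. We set $u_1=0$ and let $(u_2,\dots,u_N)$ be a real eigenvector of the grounded Laplacian for $\tilde\lambda$. Put $a=\alpha\tilde\lambda$.
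- **Free.** Here $h=0$ and $\ell\in[0,L]$. We let $u$ be a real eigenvector of the Laplacian for $\lambda_1$, so $\sum_iu_i=0$. Put $a=\alpha\lambda_1$.

In both cases $0$ is a global minimizer and all assumptions hold. The dynamics are governed by
$$\Phi_\xi(\zeta)=m(\zeta-1)+\ell+P\frac{\zeta-1}{\zeta-b}+\frac{a\zeta}{\zeta-1}-\frac{a\xi\zeta}{\zeta-\xi}.$$
Call a tuning *stable* if $\Phi_\xi$ has no zero with $|\zeta|>1$ in either of these tests:

- the pinned problem with $\ell=-L$ and $\xi=0$;
- the free problem with $\ell=0$ and any $|\xi|\le1-\delta$.

**Lemma 4.** *If a tuning is not stable, then Theorem 2(a) holds.*

**Lemma 5.** *A stable tuning satisfies $M\ge\Gamma L/6$, $P\ge L/4$ and $P<(1+b)m$.*

### 5.2 A long slope

Let $n=1$, $h=0$ and $w^0=0$. Give every node the function
$$f(w)=-2\epsilon w+\tfrac L2(w-\bar w)_+^2,\qquad\bar w=\frac\Delta{2\epsilon}-\frac\epsilon L .$$
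It is $L$-smooth, and its gap is $\Delta$.

**Lemma 6.** *If the tuning is stable and $L\Delta\ge68\epsilon^2$, then $R_t=2\epsilon$ for $0\le t\le M\Delta/(8\epsilon^2)$.*

Lemmas 4–6 together give Theorem 2. They are proved in Appendix B.

## 6 Conclusion

Under the best constant tuning, the algorithm of Chen et al. (2021) has rate constant $\Theta(\sqrt\gamma+\gamma(1-\delta)/\delta)$ on every connected graph. The compressor in our lower bound is a rotation followed by a scaling. It shows that Assumption 2 permits no better guarantee, but it does not determine the rate for a particular compressor such as Top-$k$. Parameters that vary with time or depend on the horizon are also outside Definition 1.

# Supplementary Material

## A Proof of the Upper Bound

### A.1 Basic estimates

Recall that $L=1$, and let $\theta\le1/16$. Tuning (4) gives
$$\tau\le\theta,\qquad\|\Lambda\|\le\theta^2,\qquad\eta\|\Lambda\|\le\theta\tau,\qquad\eta^2\|\Lambda\|\le1.$$
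Assumption 2 gives $\|e^t\|\le(1-\delta)(\|e^{t-1}\|+\|v^t\|)$. Hence $\sum_{t\le T}\|e^t\|^2\le\eta^2V^2$, which is Lemma 3 of Chen et al. (2021). From $s^t=(1-\beta)s^{t-1}+\beta v^t$ we get $S\le V$ and $\|s^T\|^2\le E$. Therefore
$$\sum_{t\le T}\|r^t\|^2\le36\tau^2V^2,\qquad\sum_{t\le T}|e^t|_\Lambda^2\le V^2.\tag{6}$$
Assumption 3 and the identity $|x|_\Lambda^2=\langle(\Lambda x)_{\rm f},\tilde x_{\rm f}\rangle$ give
$$\tau\|\tilde x\|\le|x|_\Lambda,\qquad\tau|x|_\Lambda\le\|(\Lambda x)_{\rm f}\|.\tag{7}$$

### A.2 An identity for all time lags

Freeze the trajectory by redefining $x^t=x^T$ and $g^t=g^T$ for $t>T$. Then $v^t=q^t=0$ outside $[1,T]$. For $k\in\mathbb Z$, define
$$D(k)=\tau\sum_{t\in\mathbb Z}\big[H(x^{t-k})-H(x^t)-\langle g^t,x^{t-k}-x^t\rangle\big],$$
$$J(k)=\sum_{t\in\mathbb Z}\big[|x^t-x^{t-k}|_\Lambda^2-\|v^t-v^{t-k}\|^2\big].$$
Both sums have finitely many nonzero terms. Convexity gives $D\ge0$. Also $D(0)=J(0)=0$, $D(1)=D_1$, and $J$ is even.

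Write $D''(k)=D(k+1)-2D(k)+D(k-1)$. The sum $\sum_t[H(x^{t-k})-H(x^t)]$ is linear in $k$, so summation by parts gives
$$D''(k)=\sum_t\langle q^t,v^{t-k}\rangle .$$
Next, sum the identity
$$|x^{t-1}-x^{t-k-1}|_\Lambda^2-|x^{t-1}-x^{t-k}|_\Lambda^2=2\langle\Lambda x^{t-1},v^{t-k}\rangle-|x^{t-k}|_\Lambda^2+|x^{t-k-1}|_\Lambda^2$$
over $t$, and use $\Lambda x^0=0$. This yields
$$\tfrac12\big(J(k)-J(k-1)\big)=\sum_t\langle v^t-v^{t-1}+\Lambda x^{t-1},v^{t-k}\rangle-\tfrac12|x^T|_\Lambda^2 .$$

Equation (5) holds for $t\le T$. For $t>T$, its left side equals $\Lambda x^T-v^T\mathbf 1_{t=T+1}$. Pairing with $v^{t-k}$ and summing over $t$ gives
$$D''(k)+\tfrac12\big(J(k)-J(k-1)\big)=\operatorname{err}(k),\tag{8}$$
where
$$\operatorname{err}(k)=\sum_{t\le T}\langle r^t,v^{t-k}\rangle-\tau\langle\nu^0,v^{1-k}\rangle-\langle v^T,v^{T+1-k}\rangle+\langle\Lambda x^T,x^T-x^{T-k}\rangle-\tfrac12|x^T|_\Lambda^2 .$$
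By (6), $|\operatorname{err}(k)|\lesssim B$ for all $k$.

Add (8) at $k$ and at $1-k$. The $J$ terms cancel because $J$ is even. So $D(k)+D(1-k)$ has second differences $\mathcal O(B)$, and it equals $D_1$ at $k=0$ and $k=1$. Since $D\ge0$,
$$0\le D(k)\le D_1+\mathcal O(k^2B)\qquad(k\in\mathbb Z).\tag{9}$$

### A.3 Proof of Lemma 1

Put $\dot v^t=v^t-v^{t-1}$ and $\mathbf v(\omega)=\sum_tv^te^{-i\omega t}$. Define
$$\sigma(\omega)=(2-2\cos\omega)\|\mathbf v(\omega)\|^2-|\mathbf v(\omega)|_\Lambda^2 .$$
All integrals below are over $[-\pi,\pi]$ with measure $d\omega/2\pi$. The Fourier coefficients of $\sigma$ are
$$\sigma_k=\sum_t\big[\langle\dot v^t,\dot v^{t-k}\rangle-\langle\Lambda v^t,v^{t-k}\rangle\big]=-\tfrac12J''(k).$$
The last equality is the computation of $D''$, applied to quadratics. In particular $\sigma_0=-J(1)$. Thus (8) gives
$$D(1)+D(-1)+\tfrac12\sigma_0=\operatorname{err}(0),\tag{10}$$
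$$\sigma_k=(D''-\operatorname{err})(k+1)-(D''-\operatorname{err})(k).\tag{11}$$
We bound $\sigma_0=\int\sigma$ from below by splitting the frequencies.

*Low frequencies.* Fix a smooth even function $\Psi:\mathbb R\to[0,1]$ that equals 1 on $[-2,2]$ and vanishes outside $[-3,3]$. Let $\psi(\omega)=\Psi(\omega/\theta)$. Its Fourier coefficients are $\psi_k=\theta\varphi(\theta k)$ for a fixed Schwartz function $\varphi$. For $j\le3$, their $j$-th differences therefore satisfy $|\psi_k^{(j)}|\lesssim\theta^{j+1}(1+\theta|k|)^{-4}$. Hence
$$\sum_k|\psi^{(1)}_k|\lesssim\theta,\qquad\sum_k|\psi^{(3)}_k|\lesssim\theta^3,\qquad\sum_k(1+k^2)|\psi^{(3)}_k|\lesssim\theta .$$
Insert (11) into $\int\psi\sigma=\sum_k\psi_k\sigma_k$. Sum by parts three times in the $D$ term and once in the error term. By (9),
$$\Big|\int\psi\sigma\Big|\lesssim\theta^3D_1+\theta B.\tag{12}$$

*High frequencies.* Write $\dot v=\dot v_{\rm lo}+\dot v_{\rm hi}$, where $\dot v_{\rm lo}$ is the convolution of $(\psi_k)$ with $\dot v$. It is also the convolution of $(\psi_k^{(1)})$ with $v$, so
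$$\|\dot v_{\rm lo}\|_{\ell_2}\lesssim\theta V,\qquad\|\dot v_{\rm lo}\|_{\ell_\infty}\lesssim\theta\sqrt E.\tag{13}$$
Put $W=\|\dot v_{\rm hi}\|_{\ell_2}^2$. Wherever $\psi\ne1$ we have $|\omega|\ge2\theta$, and so $1-\cos\omega\ge\theta^2\ge\|\Lambda\|$. Therefore
$$\int(1-\psi)\sigma\ge\int(1-\psi)^2(1-\cos\omega)\|\mathbf v\|^2=\tfrac12W.\tag{14}$$

*The right side of (10).* We have $v^1+q^1=-\tau\nu^0$ and $\langle q^1,v^1\rangle\ge0$, so $\|v^1\|\le\tau\|\nu^0\|$. Also $2\sum_t\langle v^{t-1},v^t\rangle=2V^2-\|\dot v\|_{\ell_2}^2$. The definition of $r^t$ and (13) now give
$$\begin{aligned}\sum_{t\le T}\langle r^t,v^t\rangle&\le\tau\big[V^2-2V^2+\|\dot v\|_{\ell_2}^2+2SV+\theta V^2\big]\\&\le-\tfrac\tau2V^2+2\tau S^2+2\tau W+\mathcal O(\theta B).\end{aligned}$$
Combine this with (10), (12), (14) and $D(-1)\ge0$. For small $\theta$,
$$\tfrac12D_1+\tfrac18W+\tfrac12|x^T|_\Lambda^2+\tfrac\tau2V^2\le2\tau S^2+\tau^2\|\nu^0\|^2+\mathcal O(\theta B).$$
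Since $v^T=-\dot v^{T+1}$, estimate (13) gives $\|v^T\|^2\lesssim W+\theta^2E$. Hence
$$D_1+\|v^T\|^2+|x^T|_\Lambda^2+\tau V^2\lesssim\tau S^2+\tau^2\|\nu^0\|^2+\theta B .$$
This holds for every horizon, and its right side is nondecreasing in $T$. So the right side also bounds $E$, up to an absolute constant. Absorbing $\theta B$ proves the lemma. ∎

### A.4 Proof of Lemma 2

Let $n_0=\lceil1/\tau\rceil$. Summing (8) over $k=1,\dots,j$ gives
$$D(j+1)-D(j)-D_1+\tfrac12J(j)=\mathcal O(jB).$$
Average this over $0\le j<n_0$ and use $D(n_0)\ge0$. We obtain
$$\frac1{n_0}\sum_{j=0}^{n_0-1}J(j)\le2D_1+\mathcal O(B/\tau).$$
Let $\bar x^t=\frac1{n_0}\sum_{j=0}^{n_0-1}x^{t-j}$. Jensen's inequality gives
$$\sum_t|x^t-\bar x^t|_\Lambda^2\le\frac1{n_0}\sum_{j=0}^{n_0-1}J(j)+4V^2\lesssim D_1+B/\tau .$$

For $t<T$, average (5) over the $n_0$ times ending at $t+1$. Since $q$ vanishes on the free block,
$$(\Lambda\bar x^t)_{\rm f}=\frac1{n_0}\Big(\sum_{j=0}^{n_0-1}r^{t+1-j}-v^{t+1}+v^{t+1-n_0}-\tau\nu^0\mathbf 1_{0\le t<n_0}\Big)_{\rm f}.$$
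By (6), $\sum_{t<T}\|(\Lambda\bar x^t)_{\rm f}\|^2\lesssim\tau^2V^2+\tau^3\|\nu^0\|^2\le\tau B$. By (7), $\sum_{t<T}|\bar x^t|_\Lambda^2\lesssim B/\tau$. Finally $|x^T|_\Lambda^2\le E$. Together these bounds give $\Pi\lesssim D_1+B/\tau$. ∎

### A.5 Proof of Lemma 3

Let $K^t=(F+H)(x^t)+\langle\mu^t,x^t\rangle+\|x^t-z^t\|^2$. We follow this quantity through iteration $t$.

- The primal update is a proximal gradient step of length $\tau\le1/3$ with a 3-smooth differentiable part, so it does not increase $K$.
- The dual update adds $\tau^{-1}\langle\Lambda(x^t+e^t),x^t\rangle\le\tau^{-1}(2|x^t|_\Lambda^2+|e^t|_\Lambda^2)$.
- The update of $z$ subtracts $(2-\beta)\|s^t\|^2/\beta$.

With (6), this gives
$$\frac1\beta\sum_{t<T}\|s^t\|^2\le K^0-K^{T-1}+\frac{2\Pi+V^2}\tau.\tag{15}$$
Here $K^0=(F+H)(x^0)$.

To bound $K^{T-1}$ from below, drop the superscript $T-1$. The point $x-\tilde x$ is feasible, and $H(x-\tilde x)=H(x)$. Since $\mu\in\operatorname{range}(A^T)$, the primal update on the free block gives
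$$\langle\mu,x\rangle=\langle\mu,\tilde x\rangle=-\big\langle\nabla F(x)+2(x-z)+v^T/\tau,\ \tilde x\big\rangle .$$
Using smoothness, completing the square in $x-z$, and applying (7), we get
$$K^{T-1}\ge(F+H)(x-\tilde x)-\tfrac32\|\tilde x\|^2-\frac{\|v^T\|\,\|\tilde x\|}\tau\ge K^0-\Delta_F-\frac{5E}{2\tau^2}.$$
Multiply (15) by $\tau\beta=\theta\tau^2$ and add $\tau\|s^T\|^2\le\theta E$. ∎

### A.6 Proof of Theorem 1

Lemmas 1–3 give
$$B+D_1\lesssim\tau^2(\Delta_F+\|\nu^0\|^2)+\theta(B+D_1).$$
Fix $\theta$ small enough to absorb the last term. Then $V^2+\Pi\lesssim\tau(\Delta_F+\|\nu^0\|^2)$.

For $1\le t\le T$, the primal update and the identity $x^{t-1}-z^{t-1}=(1-\beta)s^{t-1}/\beta$ give
$$\|\nabla F(x^t)+g^t+\mu^{t-1}\|\le(1+1/\tau)\|v^t\|+2\|s^{t-1}\|/\beta .$$
Also $\|Ax^t\|^2/\tilde\lambda=|x^t|_\Lambda^2/\tau^2$. So the first $T$ terms of the series in Theorem 1 sum to at most a constant times
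$$\frac{V^2+\Pi}{\theta^2\tau^2}\lesssim\frac\Gamma{\theta^3}\big(\Delta_F+\|\nu^0\|^2\big).$$
Let $T\to\infty$ and restore $L$. The claim for (1) follows from $\tilde\lambda\le\lambda_2$ and $\|\nu^0\|^2=NR_0^2$. ∎

## B Proof of the Lower Bound

### B.1 Proof of Lemma 4

In both quadratic problems, induction gives $(x_i^t,\hat x_i^t,z_i^t)=u_i(X^t,\hat X^t,Z^t)$ at every node. It also gives $\mu_i^t+u_i=u_iY^t$ at every node that is not pinned. Here $X^0=\hat X^0=Z^0=0$, $Y^0=1$, and
$$m(X^{t+1}-X^t)=-\ell X^t-Y^t-p(X^t-Z^t),\qquad Z^{t+1}=bZ^t+\beta X^{t+1},$$
$$\hat X^{t+1}=\xi\hat X^t+(1-\xi)X^{t+1},\qquad Y^{t+1}=Y^t+a\hat X^{t+1}.$$
Solving this recurrence gives
$$\sum_{t\ge0}X^t\zeta^{-t}=-\frac{\zeta}{(\zeta-1)\Phi_\xi(\zeta)}.\tag{16}$$

Since $u$ is not constant, $R_{t+1}$ is at least a fixed positive multiple of $|X^{t+1}|+|Y^t|$. It therefore suffices to make the latter grow exponentially while $X^t\ne0$ for all $t\ge1$. We use two facts. First, $X^t$ is a polynomial in $(\ell,\xi)$ whose leading term in $\ell$ is $(-c)^t\ell^{t-1}$. Second, a zero of $\Phi_\xi$ in $|\zeta|>1$ persists under small changes of $(\ell,\xi)$.

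*Case 1: stability fails with $\xi=0$.* Then $\Phi_0=\ell+\phi(\zeta)$ has a zero in $|\zeta|>1$ for all $\ell$ in an admissible interval. Outside a countable set of $\ell$, all $X^t$ with $t\ge1$ are nonzero and all zeros of $\Phi_0$ are simple.

These zeros are roots of the real cubic $(\zeta-1)(\zeta-b)\Phi_0$, and the product of its roots is affine in $\ell$. If three zeros share a modulus, they consist of a conjugate pair and a real number $\zeta_0$, so their product is $\zeta_0^3$. Then $\zeta_0^3$ equals a fixed affine function of $\ell=-\phi(\zeta_0)$. The rational function $\phi$ grows linearly, so this happens for only finitely many $\zeta_0$. We exclude the corresponding $\ell$ too.

Now one or two zeros $\zeta_j$ have the largest modulus $\rho>1$. By (16) and the recurrence for $Y$,
$$(X^{t+1},Y^t)=\sum_j c_j\zeta_j^{t+1}\Big(1,\frac a{\zeta_j-1}\Big)+o(\rho^t),\qquad c_j\ne0 .$$
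The vectors in this sum are linearly independent, so the left side has norm $\Theta(\rho^t)$.

*Case 2: stability fails in the free problem with $\xi\ne0$.* Fix a small $\ell>0$ for which the outside zero persists and no $X^t$ with $t\ge1$ vanishes at $\xi=0$. There is an open disc of admissible $\xi$ on which an outside zero exists. We have
$$\Phi_\xi(\zeta)=\frac{(\Phi_0+a\zeta)(\Xi(\zeta)-\xi)}{\zeta-\xi},\qquad\Xi(\zeta)=\frac{\zeta\Phi_0(\zeta)}{\Phi_0(\zeta)+a\zeta}.\tag{17}$$
So the zeros in $|\zeta|>1$ are the solutions there of $\Xi(\zeta)=\xi$. Shrink the disc to avoid the critical values of $\Xi$. All solutions are then simple and form holomorphic branches $\zeta_j(\xi)$.

Suppose two distinct branches have identical moduli on the disc. Their ratio is then a constant $\varsigma\ne1$, and $\Xi(\varsigma\zeta)=\Xi(\zeta)$ identically. This contradicts $\Xi(\zeta)/\zeta\to m/(m+a)$ as $\zeta\to\infty$.

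By real analyticity, for almost every $\xi$ in the disc the moduli are distinct and all $X^t$ with $t\ge1$ are nonzero. For such $\xi$, (16) gives $|X^t|=\Theta(\rho^t)$ with $\rho>1$. ∎

### B.2 Proof of Lemma 5

*Exact messages.* Put $k=1/\beta-1/2\ge1/2$ and substitute $\zeta=(2+s)/(2-s)$. With $m'=m-\ell/2-a/4$,
$$s(1-\tfrac s2)(1+ks)\,\Phi_0=(1+ks)(m's^2+\ell s+a)+Qs^2(1-\tfrac s2)=\sum_{j=0}^3\pi_js^j,$$
where
$$\pi_0=a,\qquad\pi_1=\ell+ka,\qquad\pi_2=m'+k\ell+Q,\qquad\pi_3=km'-Q/2 .$$
This polynomial does not vanish at $s=2$. In both stability tests it therefore has no root with positive real part. Since $\pi_0>0$, the Routh–Hurwitz conditions give $\pi_j\ge0$ for all $j$ and
$$0\le\pi_1\pi_2-\pi_0\pi_3=\ell(\pi_2+k^2a)+aQ(k+\tfrac12).$$

Write $a_1=\alpha\lambda_1$. The pinned test has $a=a_1/\gamma$ and $\ell=-L$. From $\pi_1\ge0$, the last display and $k+\frac12\le2k$, we get
$$ka_1\ge\gamma L,\qquad Q\ge kL/2.\tag{18}$$
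The free test has $a=a_1$ and $\ell=0$, and $\pi_3\ge0$ reads
$$m\ge\frac{a_1}4+\frac P{1+b}.\tag{19}$$
Hence $P=\beta Q\ge L/4$ and $P<(1+b)m$. Moreover,
$$M\ge\frac{a_1}4+\frac{\gamma L^2}{2a_1}\ge L\sqrt{\gamma/2}.\tag{20}$$

*Compressed messages.* We claim that $a_1\eta\le4P$. In the free test, let $\zeta=e^{i\omega}$ with $0<\omega\le\pi$. Put
$$G(\omega)=\frac{\Phi_0(\zeta)}\zeta,\qquad\varrho(\omega)=P\frac{|\zeta-1|^2}{|\zeta-b|^2}.$$
We have $0\le\varrho\le4P$, because $|\zeta-1|\le|\zeta-b|+\beta\le2|\zeta-b|$. Also
$$e^{i\omega/2}G(\omega)=2im\sin\tfrac\omega2-\frac{ia_1}{2\sin\frac\omega2}+\frac{2iP\sin\frac\omega2}{\zeta-b}.$$
The real part of this expression is $\varrho(\omega)\cos\frac\omega2$. So $G=\varrho+ie^{-i\omega/2}y$ for a continuous real function $y$, and $y(\omega)\to-\infty$ as $\omega\downarrow0$.

If $y$ has a zero, then $G=\varrho\in[0,4P]$ there. Otherwise $y(\pi)<0$, and $G(\pi)=\varrho(\pi)+y(\pi)\le4P$. In that case (19) also gives
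$$G(\pi)=2m-\frac{a_1}2-\frac{2P}{1+b}\ge0.$$
Either way, $G$ takes a real value $G_0\in[0,4P]$ at some point $\zeta_0\neq1$ of the unit circle. There (17) gives $|\Xi(\zeta_0)|=G_0/(G_0+a_1)$.

If $a_1\eta>4P$, this modulus is less than $\eta/(1+\eta)=1-\delta$. A nearby $\zeta$ with $|\zeta|>1$ is then a zero of $\Phi_\xi$ for the admissible value $\xi=\Xi(\zeta)$. This contradicts stability and proves the claim.

By the claim and (18),
$$M\ge Q\ge kP\ge ka_1\eta/4\ge\gamma\eta L/4 .$$
With (20), we conclude that $\Gamma L\le(\sqrt2+4)M\le6M$. ∎

### B.3 Proof of Lemma 6

All nodes hold the same iterates $X^t,Z^t$ and send the same messages, so $\mu^t=0$. Put $O^t=X^t-Z^{t-1}$, with $O^0=0$. Then $X^t-Z^t=bO^t$ and $Z^t-Z^{t-1}=\beta O^t$.

Suppose $X^0,\dots,X^{t-1}\le\bar w$. For $j<t$,
$$m(X^{j+1}-X^j)=2\epsilon-PO^j,\qquad O^{j+1}=\Big(b-\frac Pm\Big)O^j+\frac{2\epsilon}m .$$
Lemma 5 gives $|b-P/m|<1$ and $P\ge L/4$. Hence
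$$0\le O^t\le\frac{4\epsilon}{m\beta+P}\le\frac{16\epsilon}L.$$
Summing the first recurrence gives $mX^t+QZ^{t-1}=2\epsilon t$, that is, $MX^t=2\epsilon t+QO^t$. For $t\le M\Delta/(8\epsilon^2)$ it follows that
$$X^t\le\frac\Delta{4\epsilon}+\frac{16\epsilon}L\le\bar w,$$
where the last step uses $L\Delta\ge68\epsilon^2$. By induction, all these iterates lie where $f'=-2\epsilon$. ∎

## C Proofs of Corollaries 2–4

*Corollary 2.* Take the owned block to be empty and put $\tilde x_i=x_i-\frac1N\sum_jx_j$. Assumption 3 then holds with $\tilde\lambda=\lambda_2$. ∎

*Corollary 3.* Take $x=(u,w)$, $F(x)=f(w)$, $H(x)=h(u)$ and $Ax=Uw-u$. With $\tilde x=(0,U^+Ax)$, Assumption 3 holds for $\tilde\lambda=\kappa^{-2}$, so $\gamma=2\kappa^2$. Start at $x^0=(Uw^0,w^0)$ and $\mu^0=A^Ty^0$. Then $\|\nu^0\|\le\|\nabla f(w^0)+U^Ty^0\|$. Apply Theorem 1 with $\delta=1$, writing $\mu^t=(-y^t,U^Ty^t)$. ∎

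*Corollary 4.* We weight a shortest-path tree by subtree sizes, an idea used for Markov chains by Olesker-Taylor & Zanetti (2022). Root the tree at node 1, and let $n_e$ be the number of nodes below the edge $e$. Put
$$a_e=n_e/d,\qquad m_i=1+\sum_{e\ni i}a_e.$$
Each node lies below at most $d$ edges. So the nodes below $e$ have total weight at most $3n_e$, and $\sum_im_i\le3N$.

Let $w_i$ be the local copy at node $i$, and use the variables $x_i=\sqrt{m_i}\,w_i$. For each tree edge $e=\{i,j\}$, put $(Ax)_e=\sqrt{a_e}(w_i-w_j)$. Then $F$ is still $L$-smooth, $\|A\|^2\le2$, and $\|\nu^0\|^2\le NR_0^2$. For $\tilde x_i=\sqrt{m_i}(w_i-w_1)$, Cauchy–Schwarz along tree paths gives
$$\|\tilde x\|^2\le d\sum_{e=\{i,j\}}3n_e\|w_i-w_j\|^2=3d^2\|Ax\|^2 .$$
Thus Assumption 3 holds with $\tilde\lambda=1/(3d^2)$, and $\gamma\le6d^2$.

Every $\mu\in\operatorname{range}(A^T)$ satisfies $\sum_i\sqrt{m_i}\mu_i=0$. Hence, for any $\nu\in\nabla F(x)+\partial H(x)+\mu$,
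$$\operatorname{dist}\Big(0,\sum_i\nabla f_i(w_1)+\partial h(w_1)\Big)\le\sqrt{3N}\,\|\nu\|+\sqrt N\,L\|\tilde x\|.$$
Divide by $N$ and apply Theorem 1. ∎
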